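# Lower and Upper Bounds on the Time–Sample Trade-off of Tensor Network Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear classifier on tensors with $d^p$ entries can be learned from few examples when its weights form a small tensor network (TN). Khavari and Rabusseau showed that its VC-dimension is at most the number of parameters, up to a logarithmic factor. We determine how much of this saving can be obtained within a given running time. For an arbitrary TN structure, we give a hierarchy of learners, based on linear programming, that work for every input distribution and need no margin. A sufficiently high level recovers the VC bound. For fixed order $p$ and small bond dimensions, the hierarchy learns from $d^{p-\delta(p-1)+o(1)}$ examples in time $\exp(d^\delta)$. Assuming the hardness of sparse learning with errors, we prove that no algorithm improves this exponent, for any $\delta\in(0,1)$. In particular, polynomial-time learners need $d^{p-o(1)}$ examples for every TN structure, almost as many as for unstructured weights. This holds already for rank-one matrices.

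## 1 Introduction

Tensor networks make it possible to store and evaluate linear models in very large feature spaces [1]. They are also expected to reduce the amount of data needed for learning. Khavari and Rabusseau [2] confirmed this expectation. Using Warren's bound on sign patterns [3], they proved that a TN with vertex set $V$ and $N_G$ parameters has VC-dimension at most $2N_G\log(12|V|)$. For fixed order and ranks, $O(d)$ examples thus replace the $d^p$ needed by an unrestricted linear classifier.

That guarantee applies to a learner that can find a TN consistent with its sample, which is a nonconvex problem. A learner can instead ignore the TN and solve a linear program, but it then needs order $d^p$ examples. We ask what can be achieved between these two extremes.

Our upper bound has two steps. First, we relax the question "is this sample consistent with a TN?" to a linear program built from products of $\ell$ constraints, and we bound the VC-dimension of the relaxation. Second, we turn this yes/no test into a learner, losing only a constant factor in sample size. The second step is needed because a solution of the linear program does not define a classifier.

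Our lower bound encodes labels in sparse noisy linear equations. The main difficulty is to make a rank-one classifier correct on *every* example while keeping the labels hidden. We do this with a betting strategy played across logarithmically many independent systems of equations.

**Related work.** With Gaussian inputs, rank-$r$ matrix classifiers can be learned efficiently from $O(rd)$ examples [4]. For higher orders, Gaussian regression and completion from uniform entries have a conjectured computational threshold near $d^{p/2}$ [5, 6]. Our distribution-free threshold is the square of this, and it gives a gap for matrices too. Gaps for improper learners are also known for agnostic learning over sparse vectors [7] and for sparse regression [8].

The closest work is that of Hsieh and Kothari [9]. They refute systems of order $d^p/\ell^{p-1}$ polynomial *equations with independent random coefficients* in time $d^{O(\ell)}$, and prove a matching bound against low-degree tests. Our exponent is the one they found. In our setting the polynomials are arbitrary, only their signs are observed, and the task is prediction. Our lower bound is a reduction that applies to all algorithms. Related trade-offs hold for random and semirandom Boolean constraints [10, 11].

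Vadhan [12] showed that refutation implies learning, with a polynomial loss in sample size. Daskalakis and Golowich [13] learn partial concept classes of VC-dimension $\Delta$ from a yes/no consistency oracle using $\tilde O(\Delta^3)$ examples. Such losses would change our exponent, and Theorem 3 reduces the latter bound to $O(\Delta)$.

We use several earlier ideas. Linearizing products of constraints goes back to Handelman and to Sherali and Adams [14, 15]. Our reweighting lemma is due to Cohen et al. [16] and is related to Forster's theorem [17]. Bangachev et al. [18] use characters to turn sparse equations into low-rank tensors. Jain, Lin and Sahai [19] correct sparse errors with low-rank matrices.

**Summary of contributions.** For arbitrary TN structures, we bound the VC-dimension of a hierarchy of linear programs (Theorem 2). We show that a consistency test yields a learner whose sample size is linear in the VC-dimension of the test (Theorem 3). Together these give an algorithmic generalization bound at every level (Theorem 4). These results are unconditional. Under a sparse LWE assumption, we prove matching lower bounds for fixed order and bond dimensions $d^{o(1)}$ (Theorem 6 and Corollary 7). Sparse noisy parity already gives a polynomial gap for matrices (Theorem 8). Table 1 summarizes the trade-off.

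## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and set $\operatorname{sign}(0)=1$. For $y\in\{\pm1\}^m$ and $T\subseteq[m]$, let $y_T=\prod_{i\in T}y_i$.

### 2.1 Tensors and Tensor Networks

As in [2], a TN structure $G$ is a graph with vertex set $V$, some dangling legs (at most one per vertex), and a dimension for each edge and leg. Vertex $v$ carries a core with $N_v$ entries, where $N_v$ is the product of the incident dimensions. Put $N_G=\sum_vN_v$.

Contracting the cores $\theta\in\mathbb R^{N_G}$ gives a tensor $\mathcal W(\theta)$, which is linear in each core. Hyperedges, as in the CP format, are allowed. The hypothesis class is
$$\mathcal H_G=\{X\mapsto\operatorname{sign}\langle\mathcal W(\theta),X\rangle:\theta\in\mathbb R^{N_G}\}.$$
Every structure represents all rank-one tensors, by using only the first value of each internal index.

### 2.2 Learning and Complexity Measures

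Inputs are drawn from an unknown distribution $D$ and labeled by an unknown $h^*\in\mathcal H$. The risk of $h$ is $R(h)=\Pr_{X\sim D}[h(X)\ne h^*(X)]$. Inputs are rational, with total bit length at most $L$ each. The target may have arbitrary real parameters.

An algorithm *learns $\mathcal H$ from $m$ examples in time $\tau$* if, for all $D$ and $h^*$, it outputs a classifier with expected risk at most $1/4$. Training and evaluation must take time $\tau\cdot\mathrm{poly}(L)$. The output need not belong to $\mathcal H$.

We use two classical facts.

- **Sauer–Shelah lemma.** If $k\ge\Delta$, a subset of $\{\pm1\}^k$ with VC-dimension at most $\Delta$ has at most $(ek/\Delta)^\Delta$ elements.
- **Hypercontractivity** [20, Theorem 9.21]. If $f$ has degree at most $\ell$, $y$ is uniform on $\{\pm1\}^m$, and $q\ge2$, then
$$\mathbb E|f(y)|^q\le\big((q-1)^\ell\,\mathbb Ef(y)^2\big)^{q/2}.\tag{1}$$

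## 3 Linear Programs for Tensor Network Classifiers

### 3.1 The Level-$\ell$ Test

Associate with an input $X$ the polynomial $Q_X(\theta)=1+\langle\mathcal W(\theta),X\rangle$. The constant term handles ties. Let $\mathcal R_\ell$ be the space of polynomials of degree at most $\ell$ in each core. Its dimension is $\kappa^\ell$, where
$$\kappa=\kappa_G(\ell)=\prod_{v\in V}\binom{N_v+\ell}{\ell}^{1/\ell}\le\prod_{v\in V}e\Big(1+\frac{N_v}{\ell}\Big).\tag{2}$$
Given inputs $X_1,\dots,X_m$, write $Q_T=\prod_{i\in T}Q_{X_i}$.

**Definition 1.** A sample $(X_i,y_i)_{i\in[m]}$ *passes the level-$\ell$ test* if some linear functional $\psi$ on $\mathcal R_\ell$ satisfies
$$y_T\,\psi(Q_T)\ge1\qquad\text{for all }T\subseteq[m]\text{ with }|T|=\ell.$$

This is a linear program with $\kappa^\ell$ variables and $\binom m\ell$ constraints. It has two basic properties.

- **(P1)** Every sample labeled by a hypothesis in the class passes.
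- **(P2)** A passing sample still passes after reordering or deleting examples.

Property (P2) is immediate. For (P1), multiply one core by a large positive number, so that all negative scores on the sample are below $-1$. Then $y_iQ_{X_i}(\theta)>0$ for all $i$, and a large multiple of evaluation at $\theta$ is a solution.

### 3.2 Examples

Let all dangling legs have dimension $d$. For rank-$r$ matrices, (2) gives $\kappa\le e^2(1+rd/\ell)^2$. For order $p$, it gives $\kappa\le e^p(1+rd/\ell)^p$ in the CP format and $\kappa\le e^p(1+r^2d/\ell)^p$ for tensor trains and rings.

Merging several cores into one only enlarges the hypothesis class, so the test can also be applied to a coarser network. Merging all cores and taking $\ell=1$ gives ordinary linear separability with a bias.

## 4 VC-Dimension and Generalization Bounds with Bounded Running Time

### 4.1 Upper Bounds

Define
$$\Delta_G(\ell)=\big\lceil30\,\ell\,\kappa\ln(e\kappa)\big\rceil,\qquad\kappa=\kappa_G(\ell).$$
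The first theorem is a counterpart of Warren's bound in which sign patterns are ruled out by a linear program.

**Theorem 2.** *Let $G$ be any TN structure, $\ell\ge1$, and $m\ge\Delta_G(\ell)$. For any inputs $X_1,\dots,X_m$, at most an $e^{-\ell}$ fraction of the $2^m$ labelings pass the level-$\ell$ test. In particular, the test shatters no sequence of $\Delta_G(\ell)$ inputs.*

The proof is in Appendix A.1. The vectors $(\psi(Q_T))_T$ form a low-dimensional subspace. After reweighting its coordinates, we show that the projection of $(y_T)_T$ onto it is small in *every* coordinate for most $y$. No nonzero vector of the subspace can then have these signs.

A passing sample may fail after one more input is added, whichever label that input receives. Hence the test does not directly supply predictions. The next theorem overcomes this for any test.

**Theorem 3.** *Consider a class $\mathcal H$ and a test satisfying (P1) and (P2). Suppose that at most $\Pi$ labelings pass on any sequence of at most $k$ inputs. There is a learner that uses at most $2k$ examples and $k$ calls to the test, and outputs $h$ with*
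$$\mathbb E\,R(h)\le5\sqrt{\frac{\ln\Pi}{2k}}+\frac{15\log_2\Pi}{k}.$$
*Evaluating $h$ takes one more call. Every call involves at most $k$ examples.*

The learner, given in Appendix A.2, deliberately inserts examples with *wrong* labels whenever the test allows it. These use up the slack of the relaxation. The test then tends to accept a further correct label and to reject a wrong one.

**Theorem 4.** *For every TN structure $G$ and every $\ell\ge1$, the class $\mathcal H_G$ can be learned from $O(\Delta_G(\ell))$ examples in time $(e\kappa)^{O(\ell)}$.*

*Moreover, from $m\ge2$ examples one can compute, in expected time $(e\kappa)^{O(\ell)}\mathrm{poly}(m,L)$, a classifier $h$ such that with probability at least $1-\zeta$,*
$$R(h)=O\left(\frac{\Delta_G(\ell)\ln^2m+\ln(1/\zeta)}{m}\right).$$
*The same time bound holds for evaluating $h$. All implied constants are absolute.*

The proof is in Appendix A.3.

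### 4.2 Special Cases

**The VC bound.** Take $\ell=\lceil N_G\ln(2|V|)\rceil$ and $x=\ell/N_G$. Counting monomials by total degree gives $\kappa^\ell\le\binom{N_G+|V|\ell}{N_G}$, so
$$\ln\kappa\le\frac{1+\ln(1+|V|x)}{x}\le4.$$
Thus $\Delta_G(\ell)=O(N_G\ln(2|V|))$. By (P1), Theorem 2 recovers the VC bound of [2] up to a constant, without using Warren's theorem.

**Low-rank matrices.** For $\ell\le rd$, rank-$r$ classifiers are learned from $\tilde O(r^2d^2/\ell)$ examples in time $(rd)^{O(\ell)}$.

**Tensor train and tensor ring.** For fixed $p$ and $\ell\le r^2d$, the sample size is $\tilde O((r^2d)^p/\ell^{p-1})$ and the time is $(rd)^{O(\ell)}$.

**Other polynomial models.** The same proofs cover any classifier $x\mapsto\operatorname{sign}P_x(\theta)$, where $P_x$ is an explicitly given polynomial of fixed degree $p$ in $N$ parameters. Take $Q_x=P_x+\theta_0$ with one extra parameter, and let $\mathcal R_\ell$ consist of all polynomials of degree at most $p\ell$. For $\ell\le N$, this gives $\tilde O(N^p/\ell^{p-1})$ examples and time $N^{O(\ell)}$.

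## 5 Lower Bounds

Fix $p\ge2$. In *binary $2p$-sparse learning with errors* (LWE), the secret $s\in\mathbb Z_q^n$ is uniform. Each of $m$ independent equations consists of a uniform $2p$-subset $I\subseteq[n]$ and the value
$$b=\sum_{i\in I}s(i)+\varepsilon\pmod q,$$
where $\varepsilon$ is independent noise. The task is to distinguish such a system from one with independent uniform values $b$.

Call the parameters *admissible* if $n^{4p}\le q\le\mathrm{poly}(n)$, the noise can be sampled efficiently, and $|\varepsilon|\le qn^{-4p}$. An example is $q=n^{4p+1}$ with noise uniform on $\{-n,\dots,n\}$.

**Assumption 5.** *There are admissible parameters such that the following holds for all constants $\delta\in(0,1)$ and $\eta>0$. If $m\le n^{p-\delta(p-1)-\eta}$, no algorithm running in time $\exp(n^\delta)$ has distinguishing advantage $1/\ln^2n$ for all large $n$.*

Sparse LWE was introduced in [21] with random coefficients. We use the version with unit coefficients studied in [18], at a polynomially small noise rate. The assumption says that the trade-off of the spectral algorithms [10] is optimal for this problem. Low-degree evidence for that trade-off, for every modulus, is given in [18, Appendix A].

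The following reduction is unconditional.

**Theorem 6.** *Fix admissible parameters and let $m\le n^p$. There is $d=O(n\log n)$ with the following property. If rank-one classifiers on $(\mathbb R^d)^{\otimes p}$ can be learned from $m/10$ examples in time $\tau$, then sparse LWE with $m$ equations can be distinguished in time $\tau\cdot\mathrm{poly}(n)$ with advantage $\Omega(1/\log n)$.*

*The same holds, with $d=O(n\log^2n)$, for classifiers of CP rank $O(\log n)$ and learners that only need to handle product inputs $x_1\otimes\dots\otimes x_p$.*

The second statement covers tensor trains of logarithmic bond dimension on product features, which is the type of model used in [1]. Combining the upper and lower bounds gives our main result.

**Corollary 7.** *Fix $p\ge2$ and $\delta\in(0,1)$. For each $d$, let $G_d$ be a TN structure with $p$ dangling legs of dimension $d$.*

1. *If $G_d$ has boundedly many vertices and edges and its bond dimensions are $d^{o(1)}$, then $\mathcal H_{G_d}$ can be learned from $d^{p-\delta(p-1)+o(1)}$ examples in time $\exp(d^\delta)$.*
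2. *Under Assumption 5, for any structures $G_d$ and any $\eta>0$, it cannot be learned from $d^{p-\delta(p-1)-\eta}$ examples in that time. Nor can it be learned from $d^{p-\eta}$ examples in polynomial time.*

| Running time | $\mathrm{poly}(d)$ | $\exp(d^\delta)$ | Unrestricted |
|---|---|---|---|
| Lower bound | $d^{p-o(1)}$ | $d^{p-\delta(p-1)-o(1)}$ | $\Omega(d)$, by [2] |
| Upper bound | $O(d^p)$, by linear programming | $d^{p-\delta(p-1)+o(1)}$ | $d^{1+o(1)}$, by [2] |

*Table 1: Sample complexity of rank-one, CP, Tucker, tensor train and tensor ring classifiers of fixed order $p$ and ranks $d^{o(1)}$. The first two lower bounds use Assumption 5.*

A polynomial gap for matrices also follows from the older sparse noisy parity problem [22], which is the case $q=2$.

**Theorem 8.** *Suppose that, for every $\eta>0$, no polynomial-time algorithm distinguishes $n^{4/3-\eta}$ four-sparse parity equations with noise rate $n^{-2/3}$ from uniform ones with advantage $1/\ln^2n$. Then, for every $\eta>0$, rank-one $d\times d$ matrix classifiers cannot be learned from $d^{4/3-\eta}$ examples in polynomial time.*

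These parameters lie in the usual conjectured hard range. The shortest linear dependencies among the equations typically have length about $n^{2/3+\eta}$, so they contain about $n^\eta$ errors. The proofs for this section are in Appendix A.4.

## 6 Conclusion

We gave learners for arbitrary TN classifiers that interpolate between linear programming and the VC bound. For fixed order and small bond dimensions, their sample exponent is optimal throughout this range under Assumption 5. Under that assumption, an efficient learner can gain a polynomial factor from TN structure only by using some further property of the data.

Three questions remain. The first is the optimal subexponential trade-off when the bond dimensions are polynomially large. The second is whether the tight lower bound follows from noisy parity alone. The third is whether the upper bound survives random label noise.

## A Proofs

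### A.1 Proof of Theorem 2

We include a proof of the reweighting lemma of [16] in the form that we need.

**Lemma 9.** *Let $v_1,\dots,v_M\in\mathbb R^H$ and $\rho=H/M$. There is a nonzero $w\in[0,1]^M$ such that, for all $j\in[M]$ and $\psi\in\mathbb R^H$,*
$$w_j^2\langle\psi,v_j\rangle^2\le\rho\sum_iw_i^2\langle\psi,v_i\rangle^2.$$

*Proof.* For $\eta>0$, put $A(t)=\eta I+\sum_je^{t_j}v_jv_j^\top$. Minimize
$$\ln\det A(t)-\rho\sum_jt_j\qquad\text{over }t\in(-\infty,0]^M.$$
Since $\ln\det A(t)\ge H\ln\eta$, the objective is coercive and has a minimizer $t$.

Let $\sigma_j=e^{t_j}v_j^\top A(t)^{-1}v_j$. The $j$th partial derivative is $\sigma_j-\rho$. Hence $\sigma_j\le\rho$, with equality whenever $t_j<0$. Also
$$\sum_j\sigma_j=H-\eta\operatorname{tr}A(t)^{-1}<\rho M,$$
so some $t_j$ equals zero.

Set $w_j=e^{t_j/2}$, so that $\max_jw_j=1$. By Cauchy–Schwarz,
$$w_j^2\langle\psi,v_j\rangle^2\le\sigma_j\,\psi^\top A(t)\psi\le\rho\Big(\eta\|\psi\|^2+\sum_iw_i^2\langle\psi,v_i\rangle^2\Big).$$
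Any limit point of $w$ as $\eta\to0$ has the required properties. ∎

*Proof of Theorem 2.* Put $K=m/(\ell\kappa)$ and $\Lambda=\ln(e\kappa)\ge1$, so that $K\ge30\Lambda$. Apply Lemma 9 to the coefficient vectors of the polynomials $Q_T$ with $|T|=\ell$. Here
$$\rho=\kappa^\ell\Big/\binom m\ell\le K^{-\ell}.$$
Let $U$ be the subspace of vectors $(w_T\psi(Q_T))_T$ as $\psi$ varies, and let $P$ be the orthogonal projection onto $U$. Neither depends on the labels. The lemma gives $u_T^2\le\rho\|u\|_2^2$ for $u\in U$, and hence $P_{TT}\le\rho$.

Write $\chi(y)=(y_T)_T$. Suppose that $y$ passes the test with functional $\psi$, and set $u_T=w_T\psi(Q_T)$. Then $y_Tu_T\ge w_T\ge0$ for all $T$, so $u\neq0$ and
$$\|u\|_1=\langle u,\chi(y)\rangle=\langle u,P\chi(y)\rangle\le\|u\|_1\,\|P\chi(y)\|_\infty.$$
Thus some polynomial $f_T(y)=\sum_SP_{TS}\,y_S$ satisfies $|f_T(y)|\ge1$.

Each $f_T$ has degree at most $\ell$. For uniform $y$,
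$$\mathbb Ef_T^2=\sum_SP_{TS}^2=P_{TT}\le K^{-\ell}.$$
Markov's inequality and (1), with $q=K/e$, give $\Pr[|f_T|\ge1]\le e^{-\ell K/(2e)}$. There are at most $(em/\ell)^\ell=(e\kappa K)^\ell$ sets $T$. Therefore
$$\Pr[y\text{ passes}]\le\exp\Big(\ell\Big(\Lambda+\ln K-\frac K{2e}\Big)\Big).$$
The inner expression decreases for $K\ge2e$. At $K=30\Lambda$ it is at most
$$\Lambda+\ln30+(\Lambda-1)-5.5\Lambda<-1.\qquad∎$$

### A.2 Proof of Theorem 3

**A Markov chain.** A state consists of $k$ slots. Each slot is empty, written $\bot$, or holds a labeled example. A state passes if its examples pass the test.

Let $D^+$ and $D^-$ be the laws of $(X,h^*(X))$ and $(X,-h^*(X))$. One training example yields a draw from either law. Initialize the slots independently from $\frac12\delta_\bot+\frac12D^+$. The initial state passes by (P1).

At step $i=1,\dots,k$, draw a proposal from
$$\nu=\tfrac25\delta_\bot+\tfrac25D^++\tfrac15D^-.$$
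Replace the content of slot $i$ by the proposal if the resulting state passes. Otherwise leave the state unchanged.

**The learner.** Choose $i\in[k]$ uniformly. Initialize the chain conditionally on slot $i$ being empty, and run its first $i-1$ steps. Let $S$ be the resulting sample. Output the classifier with $h(X)=1$ exactly when $S$ together with $(X,1)$ passes.

**The final state.** We first study the unconditioned chain, run for all $k$ steps. Consider the measure
$$\lambda=\mathbf 1_{\mathrm{pass}}\cdot\big(\tfrac12\delta_\bot+\tfrac12D^++\tfrac14D^-\big)^{\otimes k}.$$
It is a multiple of $\nu^{\otimes k}$ restricted to passing states. Every step preserves $\lambda$. Indeed, given the other slots, both the old content under $\lambda$ and an accepted proposal have law $\nu$ conditioned on passing.

The initial law is at most $\lambda$ on every state. Markov kernels preserve this inequality, so the final law is also at most $\lambda$.

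Let $F$ and $Z$ count the wrongly labeled slots and the empty slots of the final state. Observe that
$$2^F\lambda=\mathbf 1_{\mathrm{pass}}\cdot\big(\tfrac12\delta_\bot+\tfrac12D^++\tfrac12D^-\big)^{\otimes k}.$$
Integrating against this measure amounts to choosing the occupied slots uniformly, drawing their inputs from $D$, and summing over all passing labelings. There are at most $\Pi$ such labelings. For $z\ge0$, it follows that
$$\mathbb E\big[2^Fe^{z(Z-k/2)}\big]\le\Pi\cosh(z/2)^k\le\Pi e^{kz^2/8}.$$
By Jensen's inequality,
$$(\ln2)\,\mathbb EF+z(\mathbb EZ-k/2)\le\ln\Pi+kz^2/8.$$
Taking $z=0$, and then dropping the first term and optimizing over $z$, gives
$$\mathbb EF\le\log_2\Pi,\qquad\mathbb EZ-\frac k2\le\sqrt{\frac{k\ln\Pi}{2}}.\tag{3}$$

**The risk.** Condition on slot $i$ being initially empty, an event of probability $1/2$, and consider the state just before step $i$. Let $a_i$ be the probability that adding a fresh draw from $D^+$ fails. Let $b_i$ be the probability that adding a fresh draw from $D^-$ passes.

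The learner errs only if a correct label fails or a wrong label passes. Hence
$$\mathbb E\,R(h)\le\frac1k\sum_i(a_i+b_i).$$

Slot $i$ changes only at step $i$, and an empty proposal is always accepted by (P2). In the unconditioned chain, therefore,
$$\Pr[\text{slot }i\text{ ends wrongly labeled}]\ge\frac{b_i}{10}$$
and
$$\Pr[\text{slot }i\text{ ends empty}]=\frac25+\frac12\Big(\frac25a_i+\frac15(1-b_i)\Big)=\frac12+\frac{a_i}5-\frac{b_i}{10}.$$
Summing over $i$ yields
$$\sum_i(a_i+b_i)=5\Big(\mathbb EZ-\frac k2\Big)+\frac32\sum_ib_i\le5\Big(\mathbb EZ-\frac k2\Big)+15\,\mathbb EF.$$
The theorem follows from (3). ∎

### A.3 Proof of Theorem 4

Write $\Delta=\Delta_G(\ell)$. By Theorem 2 and (P2), the passing labelings of any input sequence shatter no set of $\Delta$ positions. We may thus take $\Pi=(ek/\Delta)^\Delta$ in Theorem 3. For $k=C\Delta$, with $C$ a large absolute constant, the expected risk is at most $1/8$.

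Each linear program has $\kappa^\ell$ variables and at most $(ek/\ell)^\ell=(e\kappa)^{O(\ell)}$ constraints. Expanding $Q_X$ involves at most $1+\prod_vN_v\le\kappa^\ell$ terms. So the program can be constructed and solved in time $(e\kappa)^{O(\ell)}\mathrm{poly}(L)$. This proves the first statement.

For the second statement we use boosting and compression, as in [23]. Give each of the $m$ examples weight one. In each of $B=\lceil9\ln m\rceil$ rounds, run the learner above on the weighted empirical distribution until its weighted error is at most $1/4$. This takes at most two attempts in expectation. Then double the weights of the misclassified examples.

The final total weight is at most $m(5/4)^B<2^{B/2}$. Every example is therefore misclassified in fewer than half of the rounds, and the majority vote fits the sample.

This vote is specified by $s=kB$ slots, each of which is empty or holds a sample index and a label. There are at most $(2m+1)^s$ such descriptions. A fixed description uses at most $s$ examples. The probability that its classifier has risk above $\epsilon$ and fits all other examples is at most $e^{-\epsilon(m-s)}$. If $m\ge2s$, a union bound gives
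$$R(h)\le\frac{s\ln(2m+1)+\ln(1/\zeta)}{m-s}$$
with probability at least $1-\zeta$. If $m<2s$, the claimed bound is trivial. ∎

### A.4 Proofs of the Lower Bounds

Both reductions use the following *layered construction*.

1. Draw independent uniform labels $y_1,\dots,y_m$.
2. Draw $J$ independent systems of $m$ sparse equations. Layer $t\in[J]$ has secret $s_t$ and equations $(I_{t,i},b_{t,i})$.
3. Set $c_{t,i}=b_{t,i}+\beta_{t,i}\bmod q$. The shift $\beta_{t,i}$ is computed efficiently from $y_i$ and from the secrets and index sets of the layers *before* $t$.
4. Compute $X_i$ efficiently from $i$ and $(I_{t,i},c_{t,i})_{t\in[J]}$.

**Lemma 10.** *Suppose that, with probability $1-o(1)$, some member of $\mathcal H$ fits all the examples $(X_i,y_i)$. A learner for $\mathcal H$ using $m/10$ examples and time $\tau$ then gives a distinguisher for one system of equations. It has time $\tau\cdot\mathrm{poly}(n,m,J)$ and advantage at least $(1/5-o(1))/J$.*

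*Proof.* Run the learner on independent uniform draws from the $m$ examples, and evaluate its output on one more draw. If it exceeds its time limit, predict $1$. Let $E_t$ be the error probability when the values $c$ in all layers after $t$ are replaced by independent uniform values.

By hypothesis, $E_J\le1/4+o(1)$. In the experiment defining $E_0$, the inputs are independent of the labels. The test index is absent from training with probability at least $9/10$, so $E_0\ge9/20$.

Given a challenge system, choose $t\in[J]$ uniformly. Generate the labels and the earlier layers. Use the challenge as layer $t$ and add its shifts, which do not depend on the challenge secret. Make all later layers uniform. Run the experiment and report whether the prediction is wrong.

A genuine challenge gives error probability $E_t$, and a uniform one gives $E_{t-1}$. The advantage is $(E_0-E_J)/J$. ∎

#### A.4.1 Proof of Theorem 6

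Put $M=n^p$, $J=\lceil12\ln M\rceil$ and $\gamma=M^{-3}$. We describe one example and omit its index. Write $I_t=\{i_{t,1}<\dots<i_{t,2p}\}$ and define
$$\phi_t=\frac{2\pi}q\sum_{j\le p}s_t(i_{t,j}),\qquad\phi_t'=\frac{2\pi}q\Big(c_t-\sum_{j>p}s_t(i_{t,j})\Big).$$
The score of the example will be
$$Z=\sum_{t=1}^J(\sin\phi_t'-\sin\phi_t).$$

**The score comes from a rank-one tensor.** Let $u\in\mathbb R^{2Jn}$ list the cosines and sines of all angles $2\pi s_t(i)/q$. By the addition formulas, each sine in $Z$ is a homogeneous polynomial of degree $p$ in $u$ with at most $2^p$ terms. Its coefficients depend only on $I_t$ and $c_t$.

Hence $Z=\langle u^{\otimes p},X\rangle$, where $X$ is determined by $(I_t,c_t)_t$ and has at most $2^{p+1}J$ nonzero entries. The vector $u$ is the same for all examples.

**The shifts.** Set
$$R_0=\gamma y,\qquad R_t=R_{t-1}(1-\cos\phi_t),$$
and let $\beta_t$ be an integer within distance one of $qR_{t-1}/(2\pi)$. This depends only on $y$ and the earlier layers. In betting terms, $R_{t-1}$ is the amount still needed to reach $\gamma y$, and layer $t$ stakes all of it.

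Admissibility gives
$$\phi_t'\equiv\phi_t+R_{t-1}+\xi_t\pmod{2\pi},\qquad|\xi_t|\le4\pi M^{-4}.$$
By Taylor's theorem, the $t$th term of $Z$ is within $R_{t-1}^2/2+|\xi_t|$ of
$$R_{t-1}\cos\phi_t=R_{t-1}-R_t.$$
The sum telescopes, so
$$|Z-\gamma y|\le|R_J|+\frac12\Big(\sum_{t=0}^{J-1}|R_t|\Big)^2+4\pi JM^{-4}.\tag{4}$$

**All labels are correct.** For a fixed example, the angles $\phi_t$ are independent and uniform on the multiples of $2\pi/q$ modulo $2\pi$. They satisfy
$$\mathbb E(1-\cos\phi_t)=1,\qquad\mathbb E\sqrt{1-\cos\phi_t}=\frac{\sqrt2}q\cot\frac\pi{2q}\le\frac{2\sqrt2}\pi<e^{-1/10}.$$
Markov's inequality, applied to $\sqrt{|R_J|}$ and to $\sum_t|R_t|$, gives
$$\Pr[|R_J|>\gamma/4]\le2M^{-1.2},\qquad\Pr\Big[\sum_{t=0}^{J-1}|R_t|>\gamma M^{1.2}\Big]\le JM^{-1.2}.$$
Outside these events, the right side of (4) is at most $\gamma/4+o(\gamma)$.

A union bound over the $m\le M$ examples shows that, with probability $1-o(1)$, every example has $yZ\ge\gamma/2$. Rounding the nonzero entries of $X$ to $O(\log n)$ bits preserves these signs. Lemma 10 proves the first statement, with $d=2Jn$.

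**Product inputs.** Put $r=2^{p+1}J$. Since $X$ has at most $r$ nonzero entries, we can write $X=\sum_{a=1}^rx_{a,1}\otimes\dots\otimes x_{a,p}$. Let $\mathbf e_1,\dots,\mathbf e_r$ be the standard basis of $\mathbb R^r$, and define order-$p$ tensors with local dimension $2Jnr$ by
$$\tilde X=\bigotimes_{j=1}^p\Big(\sum_a\mathbf e_a\otimes x_{a,j}\Big),\qquad\tilde{\mathcal W}=\sum_a(\mathbf e_a\otimes u)^{\otimes p}.$$
Then $\tilde X$ is a product input, $\tilde{\mathcal W}$ has CP rank at most $r$, and $\langle\tilde{\mathcal W},\tilde X\rangle=\langle u^{\otimes p},X\rangle$. Lemma 10 applies again. ∎

#### A.4.2 Proof of Corollary 7

For part 1, take $\ell=\lceil d^\delta/\ln^2d\rceil$. The $p$ vertices with dangling legs have $N_v=d^{1+o(1)}$, and the others have $N_v=d^{o(1)}$. By (2), $\kappa\le(d/\ell)^pd^{o(1)}$. Theorem 4 gives the stated sample size in time $\exp(O(\ell\ln d))$, which is at most $\exp(d^\delta)$ for large $d$.

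For part 2, we may assume $\eta<1$. A learner for $\mathcal H_{G_d}$ also learns rank-one classifiers. Suppose that it uses $d^{p-\delta(p-1)-\eta}$ examples and time $\exp(d^\delta)$. Choose $\delta'\in(\delta,1)$ with $(\delta'-\delta)(p-1)<\eta/4$.

Since $d=n^{1+o(1)}$, Theorem 6 gives a distinguisher with time at most $\exp(n^{\delta'})$ and advantage $\Omega(1/\log n)$. It uses at most $n^{p-\delta'(p-1)-\eta/2}$ equations, which contradicts Assumption 5. The polynomial-time claim follows by applying this conclusion with $\delta=\eta/(2p)$ and with $\eta/2$ in place of $\eta$. ∎

#### A.4.3 Proof of Theorem 8

Use the layered construction with $q=2$, $p=2$, $m\le n^{4/3}$ and $J=\lceil2\log_2n\rceil$. Put $x_t(i)=(-1)^{s_t(i)}$. For one example, define
$$A_t=x_t(i_{t,1})x_t(i_{t,2}),\qquad A_t'=(-1)^{c_t}x_t(i_{t,3})x_t(i_{t,4})=(-1)^{\varepsilon_t+\beta_t}A_t.$$
Let $Z=\sum_t2^{t-2}(A_t'-A_t)$. This is a quadratic form in $x\in\mathbb R^{Jn}$ whose coefficients depend only on $(I_t,c_t)_t$.

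Set $\beta_t=1$ if $A_j=y$ for all $j<t$, and set $\beta_t=0$ otherwise. With probability at least $1-m2^{-J}=1-o(1)$, every example has a first layer $t^*$ with $A_{t^*}=-y$. If none of the example's equations is noisy, then
$$Z=-y\sum_{t<t^*}2^{t-1}+y\,2^{t^*-1}=y.$$

It remains to correct the noisy examples, which we do as in [19]. Let $B=\lceil n^{1/3}\rceil$, and arrange the $m$ examples in $\lceil m/B^2\rceil$ arrays of size $B\times B$. Examples are noisy independently, each with probability at most $Jn^{-2/3}$. An array therefore contains at most $4J$ noisy examples in expectation. By Chernoff's inequality and a union bound, with probability $1-o(1)$ every array contains at most $K=24J$ of them.

In array $g$, the matrix of discrepancies $y-Z$ then has rank at most $K$. Write its $(a,b)$ entry as $\sum_{j\le K}u_{g,j,a}v_{g,j,b}$. Append the coordinates of $u$ to one copy of $x$ and those of $v$ to another. Add this bilinear expression to the score of the example in position $(g,a,b)$.

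The added coefficients depend only on the example's index. Every score now equals its label under the rank-one matrix $(x,u)\otimes(x,v)$, whose side length is
$$d=Jn+KB\lceil m/B^2\rceil=O(n\log n).$$
By Lemma 10, a polynomial-time learner using $d^{4/3-\eta}$ examples would distinguish at most $n^{4/3-\eta/2}$ equations with advantage $\Omega(1/\log n)$. This contradicts the hypothesis. ∎
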